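# A Packet-Level Computation–Transmission Tradeoff Can Reverse the Ranking of Queue Management Schemes

Claude

*Autonomous unpublished manuscript*

**Abstract.** In edge computing, a job that is preprocessed for longer yields a packet that is quicker to transmit. The tandem queue analysis of Zou, Ozel and Subramaniam imposes this tradeoff only on mean service times. We ask what happens to the age of information (AoI) when it holds packet by packet. We keep Poisson arrivals and both marginal distributions, and let each of a job's two service times be stochastically decreasing in the other. Behind a non-preemptive computation server, the two bufferless transmitters react in opposite ways. If the transmitter blocks and the transmission time has a log-convex density, average AoI and average peak AoI are at most their values under independence. If it preempts, both are at least their values under independence, and its contribution to average AoI at most doubles. The factor two is sharp. For exponential transmission times, where preemption is optimal under independence, the ranking can reverse. With a slow link, frequent arrivals and highly variable computation, blocking can beat the other three schemes of that model in average AoI by an arbitrarily large factor. This factor is at most $1+32K$, where $K$ is the normalized second moment of the time between packets, and it can exceed $K$ for arbitrarily large $K$.

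## I. Introduction

A sensor that compresses its measurements spends computation time to save transmission time. Zou, Ozel and Subramaniam [1] model such a device by two queues in tandem and compute its average AoI and average peak AoI under four queue management schemes. In their description, the computation time of a job determines the length of its packet. In their analysis, the transmission time is exponential with mean $g(\mathbb E[P])$ for a decreasing function $g$, and is independent of the job's own computation time $P$. This paper asks whether the conclusions survive when the marginal distributions are kept but the tradeoff acts on each packet.

AoI analysis of queues goes back to [2], and packet management to [3]. Formulas for general single-server queues appear in [4]–[6]. For i.i.d. exponential service that is independent of generation and arrival times, preempting in favor of the freshest packet minimizes AoI [7, Theorem 6]. Recent work optimizes the preemption rule of a single server under other service distributions [8], [9]. Dependence between a customer's service times is a classical topic for delay and throughput [10], [11]. Supermodular comparison has also been applied to waiting times with dependent arrivals and service [12], and we use the same tool.

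Apart from [1], the closest works are [6] and [13]. Kesidis, Konstantopoulos and Zazanis [6] give Palm formulas for bufferless queues with stationary input, and decompose the age into independent summands when service is independent of arrivals. Our bound (7) is a one-sided version of their blocking decomposition that allows dependence. Miguelez et al. [13] express the effect of a packet's initial age as a correction term and bound it by a correlation inequality. We know of no earlier result that gives the direction or the worst-case size of the effect studied here. Our contributions are as follows.

- For a blocking transmitter and a log-convex transmission density, the tradeoff cannot increase average peak AoI or the mean of any increasing convex function of AoI (Section III).
- For a preemptive transmitter, the tradeoff cannot decrease average peak AoI or the mean of any increasing concave function of AoI. The transmitter's contribution to average AoI grows by at most a sharp factor of two (Section V).
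- Under the tradeoff, neither buffered scheme has average AoI below the mean transmission time (Sections IV and VI).
- For exponential transmission times, we find the order of the largest possible advantage of blocking over the other three schemes. A reversal already occurs with two exponential marginals, given frequent arrivals and a slow link (Section VII).

The reversal comes from the inspection paradox. A blocking transmitter that becomes free accepts the job currently being computed. That job tends to be long, so its packet tends to be short.

## II. The Tandem Queue Model

Jobs arrive as a Poisson process of rate $\lambda$ at a computation server with no buffer. Each job has a computation time $P\ge0$ and a transmission time $S>0$. The pairs $(P,S)$ are i.i.d., independent of the arrivals, and have finite second moments. Except in Section VI, a job that finds the computation server busy is lost.

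Admitted job $i$ starts aging at time $t_i$ and reaches the transmitter at $h_i=t_i+P_i$. The idle time $I_i=t_i-h_{i-1}$ is exponential with rate $\lambda$. The triples $(I_i,P_i,S_i)$ are i.i.d., and $I_i$ is independent of $(P_i,S_i)$. Put
$$X_i=t_i-t_{i-1}=P_{i-1}+I_i,\qquad Y_i=h_i-h_{i-1}=I_i+P_i,\qquad Z_n=\sum_{i=1}^nY_i.$$
For a generic triple with $Y=I+P$, define
$$A=\mathbb E[P]+\frac{\mathbb E[Y^2]}{2\mathbb E[Y]},\qquad K=\frac{\mathbb E[Y^2]}{\mathbb E[Y]^2}.$$
Thus $A$ is the average AoI at the output of the computation server. Let $Y_e$ have density $\Pr[Y>y]/\mathbb E[Y]$. "Increasing" and "decreasing" are meant in the weak sense.

### A. The Four Schemes and the Equivalent Queue

We use the schemes of [1].

- **Blocking (b):** a packet that finds the transmitter busy is discarded.
- **Replacement (r):** it waits in a one-packet buffer, replacing any packet there.
- **Preemptive transmission (pt):** it replaces the packet in transmission.
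- **Preemptive computation (pc):** a new job replaces the job in computation, and the transmitter uses replacement.

Each scheme has a stationary ergodic regime (Appendix A). We write $\Delta$ for the stationary AoI and $PAoI$ for the AoI just before a typical delivery.

As in the equivalent queue of [1], let $T_i$ be the time from $t_i$ until a packet of index at least $i$ is delivered. For $\tau\in(t_{i-1},t_i]$, the AoI at time $\tau+x$ exceeds $x$ exactly when $t_i-\tau+T_i>x$. Averaging over $\tau$ gives a form of the distributional formula of [4]: for $f\geq0$,
$$\mathbb E[f(\Delta)]=\frac1{\mathbb E[X_1]}\,\mathbb E\int_0^{X_1}f(u+T_1)\,du.\tag{1}$$
The same argument applies if only delivered packets are indexed. Since $T_1\ge P_1$ and $X_1$ is independent of $P_1$,
$$\mathbb E[\Delta]=A+\frac{\mathbb E[X_1(T_1-P_1)]}{\mathbb E[X_1]}\ge A.\tag{2}$$

### B. Packet-Level Dependence of Service Times

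We call $(P,S)$ a **tradeoff pair** if

- **(T1)** $\Pr[S>s\mid P=p]$ is decreasing in $p$ for every $s$;
- **(T2)** $\Pr[P>p\mid S=s]$ is decreasing in $s$ for every $p$.

One example is the countermonotone pair with given marginals, in which $P$ decreases and $S$ increases with a common uniform variable. Another takes $S$, given $P$, to be exponential with mean $g(P)$, where $g$ is positive, bounded and decreasing. There (T2) holds because $e^{-(s'-s)/g(p)}$ decreases in $p$ when $s'>s$. In this second example $S$ is a mixture of exponentials, so its density is log-convex.

A superscript $\circ$ denotes the system with the same marginals and independent $P$ and $S$. For exponential $S$, this is the model of [1].

For pairs with equal marginals, write $(P,S)\preceq(\tilde P,\tilde S)$ if $\Pr[P>p,S>s]\le\Pr[\tilde P>p,\tilde S>s]$ for all $p,s$. A function $\psi$ is supermodular if $\psi(p,s')-\psi(p,s)$ increases in $p$ whenever $s'>s$, and submodular if $-\psi$ is supermodular. By [14] and [15, Section 3.8],
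$$(P,S)\preceq(\tilde P,\tilde S)\ \Longrightarrow\ \mathbb E[\psi(P,S)]\le\mathbb E[\psi(\tilde P,\tilde S)]\tag{3}$$
for every supermodular $\psi$ with finite expectations. Condition (T1) implies $(P,S)\preceq(P^\circ,S^\circ)$ [16].

## III. M/GI/1/1 Followed by G/G/1/1

Condition the stationary blocking system on the acceptance of packet $0$, and write $(\hat P,\hat S)$ for that packet's pair. The conditioning event has positive probability, so second moments remain finite. Later triples remain i.i.d. and independent of $(\hat P,\hat S)$.

The next accepted packet is $N=\min\{n\ge1:Z_n\ge\hat S\}$, and it arrives after time $C=Z_N$. By stationarity, $(P_N,S_N)$ has the law of $(\hat P,\hat S)$. The time stamps of the two packets differ by $\hat X=\hat P+C-P_N$, which has mean $\mathbb E[C]$.

Let $U=\sum_{n\ge0}\Pr[Z_n\in\cdot\,]$ be the renewal measure. Subadditivity and Lorden's inequality [17] give
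$$U([s-y,s))\le U([0,y])\le y/\mathbb E[Y]+K.\tag{4}$$
Wald's identity gives
$$\mathbb E[C]=\mathbb E[Y]\int\Pr[\hat S>z]\,U(dz).\tag{5}$$
Finally, $\{N=n\}=\{\hat S-Y_n\le Z_{n-1}<\hat S\}$. Summing over $n$ shows that, for $\psi\ge0$,
$$\mathbb E[\psi(I_N,P_N,S_N)]=\mathbb E[\psi(I,P,S)\,r(Y)],\qquad r(y)=\mathbb E\big[U([\hat S-y,\hat S))\big].\tag{6}$$
Hence the law of $(\hat P,\hat S)$ is that of $(P,S)$ weighted by the increasing function $\varphi(p)=\mathbb E[r(p+I)]$.

The next lemma shows that the tradeoff shortens both service times of an accepted packet, relative to the independent system.

**Lemma 1.** *Let $(P,S)$ be a tradeoff pair, and let $S$ have a log-convex density $f_S$ on $(0,\infty)$. Then:*

1. *$\Pr[\hat S>z]/\Pr[S>z]$ is decreasing in $z$, and in particular is at most one;*
2. *$\hat P$ is stochastically smaller than $\hat P^\circ$.*

**Proof.** The density of $\hat S$ is $af_S$, where $a(s)=\mathbb E[\varphi(P)\mid S=s]$ is decreasing by (T2). The ratio in part 1 is the $f_S$-weighted average of $a$ over $(z,\infty)$. This proves part 1.

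For part 2, write $r(y)=\int_0^yw(x)\,dx$, where
$$w(x)=\int a(x+z)f_S(x+z)\,U(dz).$$
The functions $r^\circ$ and $w^\circ$ are given by the same formulas with $a\equiv1$. Thus, for almost every $x$,
$$\frac{w(x)}{w^\circ(x)}=\int a(x+z)\,\pi_x(dz),\qquad \pi_x(dz)=\frac{f_S(x+z)\,U(dz)}{w^\circ(x)}.$$
For $x'>x$, log-convexity makes $f_S(x'+z)/f_S(x+z)$ increasing in $z$. So $\pi_{x'}$ is stochastically larger than $\pi_x$. Since $a$ is decreasing, $w/w^\circ$ is decreasing.

Now $r(y)/r^\circ(y)$ is the $w^\circ$-weighted average of $w/w^\circ$ over $(0,y)$, so it decreases in $y$. In turn,
$$\frac{\varphi(p)}{\varphi^\circ(p)}=\frac{\int_p^\infty r(y)e^{-\lambda y}\,dy}{\int_p^\infty r^\circ(y)e^{-\lambda y}\,dy}$$
is a weighted average of $r/r^\circ$ over $(p,\infty)$, so it decreases in $p$. This is the likelihood ratio of $\hat P$ to $\hat P^\circ$, and part 2 follows. ∎

### A. Average AoI

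**Theorem 1.** *For a tradeoff pair in which $S$ has a log-convex density on $(0,\infty)$,*
$$\mathbb E[f(\Delta_{\rm b})]\le\mathbb E[f(\Delta_{\rm b}^\circ)]$$
*for every increasing convex $f$. In particular, $\mathbb E[\Delta_{\rm b}]\le\mathbb E[\Delta^\circ_{\rm b}]$.*

**Proof.** It suffices to treat $f(x)=(x-t)^+$, for which all expectations below are finite. Apply (1) to accepted packets and split according to $N$:
$$\mathbb E[C]\,\mathbb E[f(\Delta_{\rm b})]=\sum_{n\ge1}\mathbb E\left[\mathbf 1_{\{Z_{n-1}<\hat S\}}\mathbf 1_{\{P_n\ge\hat S-Z_{n-1}-I_n\}}\int_0^{\hat P+Z_{n-1}+I_n}f(u+P_n+S_n)\,du\right].$$

We first remove the dependence within packet $N$. In term $n$, fix everything except $(P_n,S_n)$. Raising $S_n$ changes the integral by a nonnegative amount that increases with $P_n$, because $f$ is increasing and convex. The second indicator also increases with $P_n$. The term is therefore supermodular, and (3) lets us replace $S_n$ by an independent copy. With $f_1(v)=\mathbb E[f(v+S)]$, we get
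$$\mathbb E[C]\,\mathbb E[f(\Delta_{\rm b})]\le\mathbb E\int_{P_N}^{\hat P+C}f_1(v)\,dv=\mathbb E\int_0^Cf_1(\hat P+u)\,du.$$
The equality holds because $P_N$ and $\hat P$ have the same law.

Next we remove the dependence within packet $0$. Weighting by $\varphi(p)$ leaves the conditional law of $S$ given $P$ unchanged, so $(\hat P,\hat S)$ satisfies (T1). Given $Y_1,Y_2,\dots$, the time $C$ increases with $\hat S$. The last integral is thus supermodular in $(\hat P,\hat S)$. With $f_2(u)=\mathbb E[f_1(\hat P+u)]$, (3) bounds its mean by
$$\begin{aligned}\mathbb E\int_0^Cf_2(u)\,du&=\sum_{n\ge0}\mathbb E\left[\mathbf 1_{\{Z_n<\hat S\}}\int_0^{Y_{n+1}}f_2(Z_n+u)\,du\right]\\&=\mathbb E[Y]\int\Pr[\hat S>z]\;\mathbb E[f_2(z+Y_e)]\,U(dz).\end{aligned}$$
Let $H$ have law proportional to $\Pr[\hat S>z]\,U(dz)$. Dividing by (5) gives
$$\mathbb E[f(\Delta_{\rm b})]\le\mathbb E[f(S+\hat P+H+Y_e)],\tag{7}$$
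where the four summands are independent.

In the independent system both uses of (3) are equalities, so (7) holds with equality for $\hat P^\circ$ and $H^\circ$. By Lemma 1, $\hat P$ is stochastically smaller than $\hat P^\circ$. By the same lemma, the likelihood ratio of $H$ to $H^\circ$ is decreasing, so $H$ is stochastically smaller than $H^\circ$. Since $f$ is increasing, the theorem follows. ∎

### B. Average Peak AoI

**Theorem 2.** *Under the assumptions of Theorem 1, $\mathbb E[PAoI_{\rm b}]\le\mathbb E[PAoI^\circ_{\rm b}]$.*

**Proof.** The peak before the delivery of packet $N$ is $\hat P+C+S_N$. By Lemma 1 and (5), the mean of each term is at most its value in the independent system. ∎

### C. A Slow Transmission Link

When transmission is slow, the weight $r(y)$ in (6) tends to $y/\mathbb E[Y]$, and both metrics have closed forms. The following lemma is proved in Appendix B.

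**Lemma 2.** *Fix $\lambda$ and any joint law of $(P,\sigma)$ with $\sigma>0$, $\mathbb E[P^2]<\infty$ and $\mathbb E[\sigma^4]<\infty$. Let $S=B\sigma$ and $m_j=\mathbb E[Y\sigma^j]/\mathbb E[Y]$. As $B\to\infty$,*
$$\frac{\mathbb E[\Delta_{\rm b}]}B\to\Phi:=m_1+\frac{m_2}{2m_1},\qquad\frac{\mathbb E[PAoI_{\rm b}]}B\to2m_1.\tag{8}$$

## IV. M/GI/1/1 Followed by G/G/1/2\*

With a buffer, the transmitter takes the last packet completed before it becomes free, if there is one. This removes the bias toward short packets.

**Theorem 3.** *If $\gamma(p)=\mathbb E[S\mid P=p]$ is decreasing, as it is for a tradeoff pair, then $\mathbb E[\Delta_{\rm r}]\ge A+\mathbb E[S]$.*

**Proof.** Let $\mathcal F$ be generated by the triples of index at most $0$ and by all idle times. Let $J$ be the first positive index that is transmitted. Then $T_1-P_1\ge S_J$, and $X_1$ is $\mathcal F$-measurable. By (2), it suffices to show $\mathbb E[S_J\mid\mathcal F]\ge\mathbb E[S]$.

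Just after $h_0$, let $v$ be the remaining time of the current transmission. Let $b$ be the transmission time of the buffered packet, with $b=0$ if there is none. That packet is transmitted exactly when $Z_1\ge v$. Put $\tau=v+b\mathbf 1_{\{Z_1\ge v\}}$. For $j\ge2$ we have $J\ge j$ exactly when $Z_j<\tau$, so
$$S_J=S_1+\sum_{j\ge2}(S_j-S_{j-1})\mathbf 1_{\{Z_j<\tau\}}.$$
Given $\mathcal F$, only the finitely many terms with $I_1+\dots+I_j<v+b$ can be nonzero.

For $j\ge3$, exchanging $(P_{j-1},S_{j-1})$ with $(P_j,S_j)$ changes neither $Z_j$ nor $\tau$. These terms have conditional mean zero.

For $j=2$, write the indicator as $\chi(P_1,P_2)$. Exchanging the arguments preserves $Z_2$, while $\tau$ increases with the first argument. Thus $\chi(p,p')\ge\chi(p',p)$ when $p>p'$. The conditional mean of this term is
$$\tfrac12\,\mathbb E\big[(\gamma(P_2)-\gamma(P_1))(\chi(P_1,P_2)-\chi(P_2,P_1))\mid\mathcal F\big]\ge0.\qquad∎$$

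## V. M/GI/1/1 Followed by G/G/1 with Preemption

Here packet $n$ is delivered exactly when $S_n\le Y_{n+1}$. We have $T_n=P_n+R_n$, where
$$R_n=\begin{cases}S_n,&S_n\le Y_{n+1},\\ Y_{n+1}+R_{n+1},&S_n>Y_{n+1}.\end{cases}$$
Note that $R_n$ increases with $S_n$ and does not involve $P_n$. Since $X_1$ is independent of $T_1$, (1) shows that $\Delta_{\rm pt}$ is distributed as the independent sum $Y_e+T_1$. In particular, $\mathbb E[\Delta_{\rm pt}]=A+\mathbb E[R_1]$.

The quantities
$$\rho=\Pr[S_1\le Y_2]>0,\qquad D=\mathbb E[\min(S_1,Y_2)]/\rho$$
depend only on $\lambda$ and the marginals. If $S$ is exponential with rate $\mu$, then $D=1/\mu$.

### A. Average AoI

**Theorem 4.**

1. *If $(P,S)\preceq(\tilde P,\tilde S)$, then $\mathbb E[f(\Delta_{\rm pt})]\ge\mathbb E[f(\tilde\Delta_{\rm pt})]$ for every increasing concave $f$ on $[0,\infty)$.*
2. *We have $\mathbb E[\Delta^\circ_{\rm pt}]=A+D$, and $\mathbb E[\Delta_{\rm pt}]\le A+2D$ for every joint law. Hence every tradeoff pair satisfies*
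$$A+D\le\mathbb E[\Delta_{\rm pt}]\le A+2D.$$
3. *The constant $2$ cannot be lowered, even for tradeoff pairs with exponential $S$.*

**Proof.** *Part 1.* It suffices to treat $f(x)=\min(x,t)$. Then $f_1(x)=\mathbb E[f(x+Y_e)]$ is bounded, increasing and concave. We claim that $f_1(T_1)$ is submodular in each pair $(P_n,S_n)$ when all other variables are fixed.

If one of packets $1,\dots,n-2$ is delivered, $T_1$ does not depend on this pair. Otherwise, with $P_n=p$ and $c=t_n-t_1$, raising $S_n$ from $s$ to $s'$ changes $f_1(T_1)$ by
$$\mathbf 1_{\{I_n+p<S_{n-1}\}}\big[f_1(c+p+R_n(s'))-f_1(c+p+R_n(s))\big].$$
The indicator is omitted for $n=1$. Both factors are nonnegative and decreasing in $p$, which proves the claim.

Now change the laws of pairs $1,2,\dots$ to that of $(\tilde P,\tilde S)$, one at a time. By (3), no change increases $\mathbb E[f_1(T_1)]$. In every intermediate system, the events $\{S_j\le Y_{j+1}\}$ for odd $j$ are independent and have probability $\rho$. So the first $n$ triples determine $T_1$, except with probability at most $(1-\rho)^{\lfloor n/2\rfloor}$. Since $f_1$ is bounded, the expectations converge to $\mathbb E[f_1(\tilde T_1)]$.

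*Part 2.* Write
$$R_1=\sum_{n\ge1}\min(S_n,Y_{n+1})\prod_{j=1}^{n-1}\mathbf 1_{\{S_j>Y_{j+1}\}}.$$
Under independence, term $n$ has mean $\rho D(1-\rho)^{n-1}$, and these means sum to $D$. In general, keep only the indicators with $j=n-2,n-4,\dots$. The remaining factors involve disjoint sets of triples, so
$$\mathbb E[R_1]\le\rho D\sum_{n\ge1}(1-\rho)^{\lfloor(n-1)/2\rfloor}=2D.$$

*Part 3.* Let $S$ be exponential with rate $\mu$, and fix $0<\delta<L$. Set $P=L$ if $S\le\delta$ and $P=\delta$ otherwise. This pair is countermonotone. Put $\varepsilon=1-e^{-\mu\delta}$.

Realize the idle times as unit exponentials divided by $\lambda$. As $\lambda\to\infty$, $R_1$ converges almost surely to its value with zero idle times. In that limiting system, suppose $S_1,\dots,S_n>\delta\ge S_{n+1}$ for some $n\geq1$, an event of probability $(1-\varepsilon)^n\varepsilon$. Packets $1,\dots,n-1$ are then preempted, so $R_1\ge(n-1)\delta+\min(S_n,L)$. By Fatou's lemma,
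$$\liminf_{\lambda\to\infty}\mathbb E[R_1]\ge\frac{\delta(1-\varepsilon)^2}{\varepsilon}+(1-\varepsilon)\,\mathbb E[\min(S,L)].$$
The right side tends to $2/\mu$ as $\delta\to0$ and $L\to\infty$. ∎

### B. Average Peak AoI

**Theorem 5.** *If $(P,S)\preceq(\tilde P,\tilde S)$, then $\mathbb E[PAoI_{\rm pt}]\ge\mathbb E[\widetilde{PAoI}_{\rm pt}]$. In particular, every tradeoff pair satisfies $\mathbb E[PAoI_{\rm pt}]\ge\mathbb E[PAoI^\circ_{\rm pt}]$.*

**Proof.** A peak is the system time of the previously delivered packet plus the time between the two deliveries. Deliveries occur at rate $\rho/\mathbb E[Y]$. With $\bar F(s)=\Pr[Y\ge s]$,
$$\mathbb E[PAoI_{\rm pt}]=\frac{\mathbb E[P\bar F(S)]+\mathbb E[S\bar F(S)]+\mathbb E[Y]}{\rho}.$$
Only the first term depends on more than the marginals. The function $p\bar F(s)$ is submodular, so (3) applies. ∎

## VI. M/GI/1 with Preemption Followed by G/G/1/2\*

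**Theorem 6.** *If $\gamma(p)=\mathbb E[S\mid P=p]$ is decreasing, then*
$$\mathbb E[\Delta_{\rm pc}]\ge\frac{\mathbb E[Se^{-\lambda P}]}{\mathbb E[e^{-\lambda P}]}\ge\mathbb E[S].$$

**Proof.** Following [1], index only the jobs that finish computation. Their pairs are i.i.d., with the law of $(P,S)$ weighted by $e^{-\lambda P}$. This weighting does not change $\gamma$.

The interval from $h_{i-1}$ to $t_i$ consists of an exponential idle time and a geometric number of interrupted computations. These intervals are i.i.d., unbounded, have finite second moment, and are independent of the completed pairs. Appendix A and the proof of Theorem 3 therefore apply with these intervals in place of $I_i$. This gives the first inequality. The second holds because $\gamma(P)$ and $e^{-\lambda P}$ are both decreasing in $P$, so their covariance is nonnegative. ∎

## VII. Comparison of the Schemes and Numerical Results

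Define the advantage of blocking as
$$\mathcal G=\frac{\min\{\mathbb E[\Delta_{\rm r}],\ \mathbb E[\Delta_{\rm pt}],\ \mathbb E[\Delta_{\rm pc}]\}}{\mathbb E[\Delta_{\rm b}]}.$$
When $S$ is exponential and independent of $P$, [7] gives $\mathcal G\le1$.

**Theorem 7.** *Let $S$ be exponential with rate $\mu$.*

1. *For every tradeoff pair, the schemes r, pt and pc have average AoI at least $1/\mu$.*
2. *For every joint law, $\mathcal G\le1+32K$.*
3. *There is a sequence of rates $\lambda,\mu$ and countermonotone pairs along which $K\to\infty$ and $\liminf\mathcal G/K\ge6/5$.*

**Proof.** Part 1 follows from Theorems 3, 4 and 6.

For part 2, (4), (6) and the Cauchy–Schwarz inequality give
$$\Pr[\hat S\le s]\le\mathbb E\big[(Y/\mathbb E[Y]+K)\mathbf 1_{\{S\le s\}}\big]\le\sqrt{K\mu s}+K\mu s.$$
Consequently,
$$\mathbb E[\hat S]\ge\frac1{K\mu}\int_0^{1/4}(1-\sqrt x-x)\,dx=\frac{13}{96K\mu}.$$
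Applying (1) to accepted packets,
$$\mathbb E[\Delta_{\rm b}]\ge\frac{\mathbb E[\hat X^2]}{2\mathbb E[\hat X]}\ge\frac{\mathbb E[C]}2\ge\frac{\mathbb E[\hat S]}2\ge\frac1{16K\mu}.$$
Together with (2) and Theorem 4, this yields $\mathbb E[\Delta_{\rm pt}]\le A+2/\mu\le(1+32K)\,\mathbb E[\Delta_{\rm b}]$.

For part 3, let $\sigma$ be a unit exponential, $P=\mathbf 1_{\{\sigma\le\theta\}}$ and $S=\sigma/\mu$. Part 1 and Lemma 2 give $\liminf_{\mu\to0}\mathcal G\ge1/\Phi$. As $\lambda\to\infty$,
$$K\to(1-e^{-\theta})^{-1},\qquad m_j\to\mathbb E[\sigma^j\mid\sigma\le\theta].$$
As $\theta\to0$, these limits satisfy $K\sim1/\theta$, $m_1\sim\theta/2$ and $m_2\sim\theta^2/3$. Thus $\Phi\sim5\theta/6$. Choosing $\theta$ small, then $\lambda$ large, then $\mu$ small gives the sequence. ∎

We now evaluate (8) for distributions close to those of [1]. Unless stated otherwise, $\sigma$ is a unit exponential and $S=\sigma/\mu$.

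**Exponential computation.** Let $P=-\mathbb E[P]\ln V$ and $\sigma=-\ln(1-V)$, with $V$ uniform on $(0,1)$. Expanding $-\ln V$ in powers of $1-V$ gives $\mathbb E[P\sigma^j]/\mathbb E[P]=\sum_{n\ge1}j!/(n(n+1)^{j+1})$. With $\beta=1/(1+\lambda\mathbb E[P])$,
$$m_1=\beta+(1-\beta)(2-\zeta(2)),\qquad m_2=2\beta+2(1-\beta)(3-\zeta(2)-\zeta(3)).$$

| $\lambda\mathbb E[P]$ | 1 | 4 | 9 | 19 | $\to\infty$ |
|---|---|---|---|---|---|
| $\lim_{\mu\to0}\mu\,\mathbb E[\Delta_{\rm b}]$ | 1.528 | 1.150 | 0.986 | 0.892 | 0.786 |
| $\lim_{\mu\to0}\mu\,\mathbb E[PAoI_{\rm b}]$ | 1.355 | 0.968 | 0.839 | 0.775 | 0.710 |

Under independence every entry equals $2$. The condition $\Phi<1$ reads $2m_1^2+m_2-2m_1<0$. Its left side is convex in $\beta$ and negative at $\beta=0$ and $\beta=1/10$. So whenever $\lambda\mathbb E[P]\ge9$ and the link is slow enough, blocking has strictly the lowest average AoI of the four schemes.

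**Gamma computation.** Let $F_k$ be the distribution function of the unit-scale Gamma law with shape $k$. Take $P\sim F_k$ with $k=1/n$ for a positive integer $n$, put $\sigma=-\ln F_k(P)$, and let $\lambda\to\infty$ in (8). Then $m_j=\int(-\ln F_k)^j\,dF_{k+1}$.

A sum of $n$ nonnegative variables is at least their maximum, so $F_1\le F_k^n$. Since also $F_{k+1}\le F_1$, we get $m_1\le k$ and $m_2\le2k^2$. Cauchy–Schwarz gives $\mathbb E[P\mathbf 1_{\{\sigma\le s\}}]/\mathbb E[P]\le\sqrt{2s/k}$, and hence $m_1\ge k/6$. Therefore $\Phi\le7k$. High computation variance drives the normalized limiting AoI of blocking to zero. In the independent model, [1] observes that variance increases it.

**Conditionally exponential transmission.** The reversal does not need a deterministic relation between the two times. Let $P=1$ with probability $\varepsilon$ and $P=0$ otherwise. Given $P$, let $S$ be exponential with mean $B$ if $P=1$ and mean $B/\varepsilon$ if $P=0$.

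The hazard rate of $S$ is at most $2\varepsilon/B$, so both $D$ and $\mathbb E[S]$ are at least $B/(2\varepsilon)$. By Theorems 3, 4 and 6, so is the average AoI of the schemes r, pt and pc. For blocking, $\Phi\to2$ as $\lambda\to\infty$. Thus $\mathcal G$ is unbounded in this family too.

**Condition (T2) cannot be dropped from Theorem 1.** For $0<\varepsilon<1$, define $\theta$ by $1-e^{-\theta}=\varepsilon(1-e^{-3})$. Set $P=1$ when $\sigma\le\theta$, set $P=1$ with probability $\varepsilon$ when $\sigma>3$, and set $P=0$ otherwise. Then $\Pr[P=1]=\varepsilon$ and $\Pr[\sigma>s\mid P=1]\le e^{-s}$, so (T1) holds.

Letting $\lambda\to\infty$ and then $\varepsilon\to0$ gives $m_1\to4e^{-3}$ and $m_2\to17e^{-3}$. Hence $\Phi\to4e^{-3}+17/8$, which exceeds the independent value $2$.

## VIII. Conclusions

We studied the tandem queue of [1] when the computation–transmission tradeoff holds for each packet. Relative to independence, the tradeoff never helps a preemptive transmitter in average or average peak AoI. It never hurts a blocking transmitter in either metric when the transmission density is log-convex. For exponential transmission, blocking is the only one of the four schemes whose average AoI can fall below the mean transmission time, and its advantage can grow linearly in $K$ but no faster. The marginal service distributions therefore do not determine which scheme is best. For the two buffered schemes we proved lower bounds only, and their comparison with the independent system remains open.

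## Appendix

### A. The Stationary Regime

Take the triples to be indexed by all integers. In each scheme, a packet $j$ that is transmitted starts transmission no later than $h_{j+1}$. So, for a system started empty at any earlier time, the work at the transmitter just after $h_i$ is at most
$$W_i=S_i+\sup_{j<i}\,(S_j-h_i+h_{j+1})^+.$$
This is almost surely finite by the strong law of large numbers, and it is independent of the unbounded variable $I_{i+1}$. The event $\{I_{i+1}>W_i\}$ thus has positive probability. By ergodicity, it occurs infinitely often in both time directions.

Each occurrence empties the transmitter. Starting from the most recent one defines the state at $h_i$ as a fixed function of the triples of index at most $i$. This gives a stationary ergodic regime, with which a system started empty eventually coincides.

### B. Proof of Lemma 2

By (4) and (6), for fixed $s$,
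$$\Pr[\hat S\le s]\le\mathbb E\big[(Y/\mathbb E[Y]+K)\mathbf 1_{\{\sigma\le s/B\}}\big]\to0.$$
Thus $\hat S\to\infty$ in probability. Since $Y$ has a density, Blackwell's renewal theorem [18] gives $U([s-y,s))\to y/\mathbb E[Y]$ as $s\to\infty$. Hence $r(y)\to y/\mathbb E[Y]$. Dominated convergence in (6), using (4), yields
$$\mathbb E[\hat S^j]/B^j\to m_j,\qquad j=1,2.$$

The computation leading to (6) also gives $\mathbb E[S_N\mid\hat S]=B\kappa(\hat S)$, where $\kappa(s)=\mathbb E[\sigma\,U([s-Y,s))]$. The function $\kappa$ is bounded, does not depend on $B$, and tends to $m_1$ at infinity. Since $\hat S/B$ is bounded in $L^2$, we obtain $\mathbb E[\hat SS_N]/B^2\to m_1^2$.

Finally, $r(y)\le\mathbb E[U([0,\hat S])]\le\mathbb E[\hat S]/\mathbb E[Y]+K=O(B)$, uniformly in $y$. So $\mathbb E[Y_N^2]=O(B)$ by (6). Each of $\hat P$, $P_N$ and $C-\hat S$ has second moment at most $\mathbb E[Y_N^2]$, so each is $o(B)$ in $L^2$. Substituting into
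$$\mathbb E[\Delta_{\rm b}]=\frac{\mathbb E[\hat X(P_N+S_N)]+\mathbb E[\hat X^2]/2}{\mathbb E[\hat X]},\qquad\mathbb E[PAoI_{\rm b}]=\mathbb E[\hat P+C+S_N]$$
gives (8). ∎
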